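\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\Alt}{\mathbf{Alt}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Lg}{\mathbf{L}}
\newcommand{\FOR}{\mathbf{FOR}}
\newcommand{\BIT}{\mathbf{BIT}}
\newcommand{\VAL}{\mathbf{VAL}}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{About the number of variables in most general unifiers\\
for products of bounded deterministic modal logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A modal logic is unitary when each of its unifiable formulas has a most general unifier.
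For elementary unification, $\Lg_d=\Alt_1+\square^d\bot$ is known to be unitary, and its most general unifiers need no new variables.
We determine how much of this survives in products.
For $2\le d\le e$, the product $\Lg_d\times\Lg_e$ is unitary.
However, for $n\ge3$, the worst-case number of variables needed by a most general unifier of an $n$-variable formula lies between $\exp_{d-1}(n-1)$ and $\exp_{d-1}(2en)$, where $\exp_h$ is the $h$-fold iterated exponential.
Towers of every height also occur in unitary tabular unimodal logics, including extensions of $\K4$.
Every product of three or more logics $\Lg_d$ with $d\ge2$ is nullary.
More generally, we determine the elementary unification type of the logic of every finite frame whose points are definable by variable-free formulas.
\end{abstract}

\section{Introduction}

A unifier of a formula $\varphi$ in a logic is a substitution that turns $\varphi$ into a theorem.
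Unifiers are compared by instantiation.
A set of unifiers of $\varphi$ is complete if every unifier of $\varphi$ is an instance of one of its members.
A unifiable formula is unitary, finitary or infinitary according as it has a minimal complete set with one, finitely many but several, or infinitely many members.
It is nullary if it has no minimal complete set.
This paper deals only with elementary unification, in which every variable may be replaced.

The logics $\K4$, $\mathbf{S4}$ and $\mathbf{GL}$ are finitary~\cite{Ghilardi}, whereas $\K$ and $\Alt_1$ are nullary~\cite{Jerabek,BT}.
For $d\ge2$, $\K+\square^d\bot$ is finitary~\cite{BGRT23,Lukashov}.
In all these finitary cases, complete sets can be built from the variables of the given formula~\cite{Ghilardi,Lukashov}.
Dzik, Kost and Wojtylak~\cite{DKW22,DKW} characterized finitary unification in locally tabular logics and exhibited tabular logics that are nullary.
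They also showed that most general unifiers sometimes require new variables.
This happens, for instance, in the unitary logics of rhombus frames.

The number of variables matters for two reasons.
First, complete sets of unifiers yield a decision procedure for admissible rules~\cite{Ghilardi}, and that procedure has to write the unifiers down.
Second, in a locally tabular logic, a bound on the number of variables proves that finite complete sets exist.
The latter observation is due to Balbiani, Gencer, Rostamigiv and Tinchev~\cite{BGRT}, who call a formula \emph{$\pi$-reasonable} if each of its unifiers is an instance of a unifier with at most $\pi$ variables.
They prove that in $\Lg_d=\Alt_1+\square^d\bot$, the logic of deterministic frames with no path of $d$ steps, unifiable $n$-variable formulas are $n$-reasonable and unitary.

We ask how far that theorem extends when the frames remain deterministic and bounded but have several dimensions.
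Put $\exp_0(t)=t$ and $\exp_{h+1}(t)=2^{\exp_h(t)}$.
For a unitary logic, let $\pi(n)$ be the least number of variables that suffices for a most general unifier of every unifiable $n$-variable formula.
For $2\le d\le e$ and $n\ge3$, the answer is as follows.
\begin{center}
\begin{tabular}{lll}
logic & type & number of variables\\ \hline
$\Lg_d$ (see \cite{BGRT}) & unitary & $\pi(n)\le n$\\
$\Lg_d\times\Lg_e$ & unitary & $\exp_{d-1}(n-1)\le\pi(n)\le\exp_{d-1}(2en)$\\
three or more such factors & nullary & no bound exists
\end{tabular}
\end{center}
The lower bound is unconditional, and it is witnessed by formulas of length polynomial in $n$ and $d$.
It does not depend on having two modalities.
We obtain the same bounds, with $e=d$, for a unitary tabular extension of $\Alt_2+\square^{2d}\bot$ and for a unitary tabular extension of $\K4$.
We know of no earlier lower bounds of iterated exponential growth on the number of variables in modal most general unifiers.

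The difference between two and three dimensions is an instance of a general criterion.
Suppose that every point of a finite frame is definable by a variable-free formula.
We prove that its logic is nullary exactly when the reachability order of the frame contains a crown with an upper bound.
In the remaining cases, we say exactly when the logic is unitary and when it is finitary.

Several of our tools come from elsewhere.
We view substitutions as strategies of processes with partial information, as in distributed synthesis~\cite{PR}.
The lower bound combines nested counters in the style of Stockmeyer~\cite{Stockmeyer} with the cut-and-paste argument of communication complexity~\cite{KN}.
Lemma~\ref{removal} adapts L\"owenheim's construction of Boolean unifiers~\cite{MN}, and Proposition~\ref{nullary} uses filtering unification~\cite{GS,BGRT}.
Crowns are the known obstructions to dismantling a finite lattice~\cite{KR}.
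Proposition~\ref{tree} is a version of a known property of acyclic hypergraphs~\cite{Fagin}, which we prove by the spanning tree method of~\cite{BG}.

\section{Preliminaries}

Let $(P,\le)$ be a finite nonempty poset.
For $p\in P$, put $\dn p=\{q:q\le p\}$ and $\partial p=\dn p\setminus\{p\}$.
A \emph{downset} is a union of sets of the form $\dn p$.
For $\ell\ge2$, a \emph{crown} is a tuple $(a_1,\dots,a_\ell;b_1,\dots,b_\ell)$ of points, indexed modulo $\ell$, such that
\begin{itemize}
\item $a_i\le b_j$ iff $i\in\{j,j+1\}$,
\item if $\ell=2$, then no point is both above $a_1,a_2$ and below $b_1,b_2$.
\end{itemize}
The words ``above'' and ``below'' always allow equality.
In a crown, the $a_i$ are pairwise incomparable, and so are the $b_j$.
A crown is \emph{capped} if $b_1,\dots,b_\ell$ have a common upper bound.
Removing a maximal point from $P$, or adding a new least point, creates no capped crown.
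The following result is proved in the Appendix and is used only in Proposition~\ref{exists}.

\begin{proposition}\label{tree}
Suppose $P$ has a least point and no capped crown.
Let $p\in P$, and let $B\subseteq\dn p$ have at least two elements.
Then there are $q\in B$ and $s\in P$ such that
\[
\dn q\cap\bigcup_{q'\in B\setminus\{q\}}\dn q'=\dn s .
\]
\end{proposition}

A \emph{box} over $P$ is a product $A=\prod_{p\in P}A_p$ of finite nonempty sets, called its \emph{alphabets}.
A set $Y\subseteq A$ \emph{lives on} a downset $D$ if membership of $x$ in $Y$ depends only on the restriction $x|D$.
A set $X\subseteq A$ is \emph{local} if $X=\bigcap_{p\in P}X^p$, where each $X^p$ lives on $\dn p$.

A map $f\colon U\to A$ between boxes is \emph{causal} if, for every $p$, the coordinate $f(u)_p$ depends only on $u|\dn p$.
In that case $f(u)|D$ depends only on $u|D$, for every downset $D$.
Constant maps, coordinatewise maps and composites of causal maps are causal.

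A \emph{solution} of $X\subseteq A$ is a causal map from some box to $A$ whose range is contained in $X$.
For solutions $f$ and $g$, write $f\preccurlyeq g$ if $g=f\circ\rho$ for some causal $\rho$.
A solution $f$ is \emph{most general} if $f\preccurlyeq g$ for every solution $g$.

\section{Syntax}

Fix modalities $\square_1,\dots,\square_m$, and omit the subscript when $m=1$.
For $n\ge1$, the set $\FOR_n$ of \emph{$n$-formulas} is generated by
\[
\varphi::=x_i\mid\bot\mid\neg\varphi\mid(\varphi\vee\varphi)\mid\square_l\varphi
\qquad(1\le i\le n,\ 1\le l\le m).
\]
The other Boolean connectives and the diamonds $\lozenge_l$ are the usual abbreviations.
A superscript on a modality denotes iteration.

\section{Semantics}\label{semantics}

Frames $\cF=(W,R_1,\dots,R_m)$ and truth are defined as usual, and $\Lg(\cF)$ is the set of formulas valid in $\cF$.
We call $\cF$ \emph{named} if it is finite and, for every $w\in W$, some variable-free formula $\nu_w$ is true exactly at $w$.

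Write $w'\le w$ if $w'$ can be reached from $w$ in zero or more steps along the relations $R_l$.
The classes of mutually reachable points, called \emph{clusters}, form a poset $P(\cF)$.
When all clusters are singletons, we identify $P(\cF)$ with $W$.
Let $\BIT_n=\{0,1\}^n$.
The valuations of $x_1,\dots,x_n$ on $\cF$ form the box
\[
\VAL_n=\prod_{p\in P(\cF)}(\BIT_n)^p .
\]
For $\varphi\in\FOR_n$, let $\Mod(\varphi)\subseteq\VAL_n$ be the set of valuations under which $\varphi$ is true at every point.

We use three families of frames, in which all clusters are singletons.
Let $d,d_1,\dots,d_m\ge2$.
\begin{itemize}
\item The \emph{grid} $\cG_{d_1,\dots,d_m}$ has the points $\prod_l\{0,\dots,d_l-1\}$.
The relation $R_l$ decreases the $l$-th coordinate by $1$, when that coordinate is positive.
The resulting order is the coordinatewise one.
\item The unimodal frame $\cA_d$ has the points of $\cG_{d,d}$ and one further point $o$.
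Its relation consists of the two relations of $\cG_{d,d}$ and the pairs $((0,0),o)$ and $((1,0),o)$.
\item The unimodal frame $\cT_d$ has the points of $\cG_{d,d}$ and two further points $o,r$.
Extend the order of the grid by putting $o$ below all points and $r$ below the points $(i,j)$ with $j\ge1$.
Let $wRw'$ iff $w'<w$ or $w=w'=r$.
\end{itemize}
In $\cA_d$, every point has at most two successors and no path has $2d$ steps.
Thus $\Lg(\cA_d)\supseteq\Alt_2+\square^{2d}\bot$.
The frame $\cT_d$ is transitive, so $\Lg(\cT_d)\supseteq\K4$.

The product $\Lg_{d_1}\times\dots\times\Lg_{d_m}$ is, by definition, the logic of all products of frames for the factors~\cite{GKWZ}.
In a frame for $\Lg_d$, every point generates a chain with at most $d$ points.
Hence every point of such a product generates a copy of a generated subframe of $\cG_{d_1,\dots,d_m}$.
This grid is itself such a product, so
\[
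\Lg_{d_1}\times\dots\times\Lg_{d_m}=\Lg(\cG_{d_1,\dots,d_m}).
\]

\begin{proposition}\label{names}
The frames $\cG_{d_1,\dots,d_m}$, $\cA_d$ and $\cT_d$ are named.
\end{proposition}
\begin{proof}
In a grid, take $\nu_w=\bigwedge_l(\lozenge_l^{w_l}\top\wedge\square_l^{w_l+1}\bot)$.

In $\cA_d$ and in $\cT_d$, distinct points have distinct sets of successors.
Hence, once all successors of $w$ have names, $w$ is named by
\[
\bigwedge_{wRt}\lozenge\nu_t\ \wedge\ \square\bigvee_{wRt}\nu_t .
\]
By induction along $\le$, this names all points of $\cA_d$.
In $\cT_d$, it names $o$ and $(0,0)$.
Then $\lozenge\lozenge\top\wedge\neg\lozenge\nu_{(0,0)}$ names $r$, and the induction names the remaining points.
\end{proof}

\section{Unification}

Fix a frame $\cF$.
As in~\cite{BGRT}, an \emph{$n$-substitution} is a pair $(k,\sigma)$, where $k\ge1$ and $\sigma\colon\FOR_n\to\FOR_k$ commutes with the connectives.
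It is a \emph{unifier} of $\varphi\in\FOR_n$ if $\sigma(\varphi)\in\Lg(\cF)$.
Write $(k,\sigma)\preccurlyeq(k',\tau)$ if there is a $k$-substitution $(k',\upsilon)$ such that
\[
\upsilon(\sigma(x_i))\leftrightarrow\tau(x_i)\in\Lg(\cF)\qquad(1\le i\le n).
\]
Allowing further variables in $\upsilon$ would change nothing, since they could be replaced by $\bot$.
Complete sets, most general unifiers and the four types of formulas refer to this preorder.
The type of a logic is the worst type of its unifiable formulas, in the order unitary, finitary, infinitary, nullary.

If $\Lg(\cF)$ is unitary, $\pi_{\cF}(n)$ is the least $\pi$ such that every unifiable $n$-formula has a most general unifier $(k,\sigma)$ with $k\le\pi$.
Equivalently, it is the least $\pi$ for which all unifiable $n$-formulas are $\pi$-reasonable.
Variables that occur in no $\sigma(x_i)$ can be removed by renaming.
Our lower bounds on $k$ therefore count variables that really occur, and they bound the size of $\sigma$ even if subformulas are shared.

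A formula is \emph{filtering} if any two of its unifiers are instances of a common unifier.
A minimal complete set for a unifiable filtering formula has exactly one member.
So such a formula is nullary unless it has a most general unifier~\cite{GS,BGRT}.

\section{About named frames}

In this section, $\cF$ is a named frame and $P=P(\cF)$.
We first translate unification into the language of boxes.

\begin{lemma}\label{define}
Let $w$ belong to the cluster $p$, and let $Y\subseteq\VAL_n$ live on $\dn p$.
There is an $n$-formula $\psi_{w,Y}$ that is true at a point $w'$ under a valuation $v$ iff $w'=w$ and $v\in Y$.
\end{lemma}
\begin{proof}
Let $\lozenge^*\chi$ be the disjunction of the formulas $\lozenge_{l_1}\cdots\lozenge_{l_j}\chi$ with $0\le j<|W|$.
For $t\le w$, the formula $\lozenge^*(\nu_t\wedge x_i)$ is true at $w$ iff $x_i$ is true at $t$.
A Boolean combination of these formulas therefore expresses, at $w$, that $v\in Y$.
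Take its conjunction with $\nu_w$.
\end{proof}

For an $n$-substitution $(k,\sigma)$, define $\sigma^*\colon\VAL_k\to\VAL_n$ by making $x_i$ true at $w$ under $\sigma^*(v)$ iff $\sigma(x_i)$ is true at $w$ under $v$.

\begin{proposition}\label{translate}
Let $n,k\ge1$.
\begin{enumerate}
\item The maps $\sigma^*$ are exactly the causal maps $\VAL_k\to\VAL_n$.
\item The sets $\Mod(\varphi)$, for $\varphi\in\FOR_n$, are exactly the local subsets of $\VAL_n$.
\item $(k,\sigma)$ is a unifier of $\varphi$ iff $\sigma^*$ is a solution of $\Mod(\varphi)$.
For unifiers, $(k,\sigma)\preccurlyeq(k',\tau)$ iff $\sigma^*\preccurlyeq\tau^*$.
\item Let $g\colon U\to\VAL_n$ be a solution of $\Mod(\varphi)$ with $|U_p|\le2^k$ for all $p$.
Then $\varphi$ has a unifier $(k,\sigma)$ with $\sigma^*\preccurlyeq g\preccurlyeq\sigma^*$.
\end{enumerate}
\end{proposition}
\begin{proof}
Truth at $w$ depends only on the valuation at points below $w$.
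Hence $\sigma^*$ is causal and $\Mod(\varphi)$ is local.

Given a causal $f$, let $Y(w,i)$ be the set of those $v$ for which $f(v)$ makes $x_i$ true at $w$.
Putting $\sigma(x_i)=\bigvee_w\psi_{w,Y(w,i)}$ gives $\sigma^*=f$.
Given a local set $X=\bigcap_pX^p$, choose a point $w_p$ in each cluster $p$.
Then $X=\Mod(\bigwedge_p(\nu_{w_p}\to\psi_{w_p,X^p}))$.
This proves (i) and (ii).

By induction on $\varphi$, the formula $\sigma(\varphi)$ is true at $w$ under $v$ iff $\varphi$ is true at $w$ under $\sigma^*(v)$.
In particular $(\upsilon\circ\sigma)^*=\sigma^*\circ\upsilon^*$.
Together with (i), this gives (iii).

For (iv), choose a coordinatewise surjection $\eta\colon\VAL_k\to U$.
It has a coordinatewise right inverse.
Use (i) to find $\sigma$ with $\sigma^*=g\circ\eta$.
\end{proof}

Thus $\varphi$ is unifiable iff $\Mod(\varphi)\ne\emptyset$, and its type can be read off the solutions of $\Mod(\varphi)$.
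In each alphabet of $\VAL_n$, fix two distinct letters and call them $0$ and $1$.

\begin{proposition}\label{nullary}
If $P$ has a capped crown then, for every $n\ge1$, some unifiable $n$-formula is nullary.
\end{proposition}
\begin{proof}
Let $(a_1,\dots,a_\ell;b_1,\dots,b_\ell)$ be a capped crown.
Let $X$ consist of the $x\in\VAL_n$ such that all coordinates $x_{b_j}$ belong to $\{0,1\}$, at least one of them is $0$, and all other coordinates are $0$.
This set is nonempty.
It is local because the $b_j$ have a common upper bound.
By Proposition~\ref{translate}, it suffices to show that any two solutions of $X$ have a common lower bound for $\preccurlyeq$ and that no solution is most general.

Let $f_0$ and $f_1$ be solutions with domains $U^0$ and $U^1$.
On the box with alphabets $U^0_p\times U^1_p\times\{0,1\}$, define
\[
f(u^0,u^1,t)_{b_j}=
\begin{cases}
f_c(u^c)_{b_j}&\text{if }t_{a_j}=t_{a_{j+1}}=c,\\
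0&\text{if }t_{a_j}\ne t_{a_{j+1}},
\end{cases}
\]
and let all other coordinates be $0$.
This map is causal.
If all the $t_{a_i}$ equal $c$, its value is $f_c(u^c)$.
Otherwise its value at some $b_j$ is $0$.
So $f$ is a solution.
Fixing $t$ and one of $u^0,u^1$ shows that $f\preccurlyeq f_0$ and $f\preccurlyeq f_1$.

Now let $f\colon V\to\VAL_n$ be any solution, and let $N>|V|$.
Let $U$ have the alphabet $\{1,\dots,N\}$ at each $a_i$ and a singleton alphabet elsewhere.
Define a solution $g\colon U\to X$ by
\[
g(u)_{b_j}=1\iff u_{a_j}=u_{a_{j+1}}\quad(j<\ell),\qquad
g(u)_{b_\ell}=1\iff u_{a_\ell}\ne u_{a_1}.
\]
Suppose $g=f\circ\rho$ with $\rho$ causal.
Let $\bar s\in U$ have the value $s$ at every $a_i$.
Since $N>|V|$, there are $s\ne t$ with $\rho(\bar s)=\rho(\bar t)$.
Let $u$ be obtained from $\bar s$ by changing the coordinate at $a_1$ to $t$.

We claim that $\rho(u)$ and $\rho(\bar s)$ agree at every point $p\in\dn b_\ell\cap\dn b_j$ with $j<\ell$.
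By the definition of a crown, $p$ is above at most one of the $a_i$.
If $p$ is not above $a_1$, then $u$ and $\bar s$ agree on $\dn p$.
If $p$ is above $a_1$, then $u$ and $\bar t$ agree on $\dn p$, so $\rho(u)_p=\rho(\bar t)_p=\rho(\bar s)_p$.
This proves the claim.

Let $v\in V$ agree with $\rho(u)$ on $\dn b_\ell$ and with $\rho(\bar s)$ elsewhere.
By the claim, $v$ agrees with $\rho(\bar s)$ on $\dn b_j$ for every $j<\ell$.
Hence $f(v)_{b_j}=g(\bar s)_{b_j}=1$ for $j<\ell$, and $f(v)_{b_\ell}=g(u)_{b_\ell}=1$.
This contradicts $f(v)\in X$.
\end{proof}

\section{Main result}\label{main}

The results of this section rest on the next three propositions.
The first two are proved in Section~\ref{upper} and the third in Section~\ref{lower}.

\begin{proposition}\label{exists}
If $P$ has a least point and no capped crown, then every nonempty local subset of a box over $P$ has a most general solution.
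\end{proposition}

\begin{proposition}\label{count}
Let $2\le d\le e$ and $n\ge1$.
Let $\cF$ be $\cG_{d,e}$, or let $e=d$ and let $\cF$ be $\cA_d$ or $\cT_d$.
Every unifiable $n$-formula has a most general unifier $(k,\sigma)$ with $k\le\exp_{d-1}(2en)$.
\end{proposition}

\begin{proposition}\label{tower}
Let $\cF$ and $d$ be as in Proposition~\ref{count}, and let $n\ge3$.
There are an $n$-formula $\varphi$ and a unifier of $\varphi$ that is not an instance of any unifier $(k,\sigma)$ of $\varphi$ with $k<\exp_{d-1}(n-1)$.
For fixed $\cF$, the length of $\varphi$ is $O(n^2)$.
For $\cF=\cG_{d,e}$, it is bounded by a polynomial in $n$ and $d$.
\end{proposition}

We first classify the logics of named frames.

\begin{proposition}\label{classification}
Let $\cF$ be a named frame and $P=P(\cF)$.
\begin{enumerate}
\item If $P$ has a capped crown, then $\Lg(\cF)$ is nullary.
\item If $P$ has no capped crown and each of its points is above exactly one minimal point, then $\Lg(\cF)$ is unitary.
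\item In all other cases, $\Lg(\cF)$ is finitary and not unitary.
\end{enumerate}
\end{proposition}
\begin{proof}
Item (i) is Proposition~\ref{nullary}.
For the other items, we use Proposition~\ref{translate}.

In case (ii), $P$ is a disjoint union of posets with least points, and points in different parts are incomparable.
Local sets and causal maps are then products of local sets and causal maps over the parts.
So the product of the most general solutions given by Proposition~\ref{exists} is most general.

In case (iii), let $X$ be nonempty and local.
Add a new least point $*$ to $P$ and give it a singleton alphabet.
By Proposition~\ref{exists}, $X$ has a most general solution $f$ over the enlarged poset, with domain $U_*\times U$, say.
For $c\in U_*$, the map $f(c,\cdot)$ is a solution over $P$.
Any solution $g$ over $P$ can be regarded as a solution over the enlarged poset, with a singleton input alphabet at $*$.
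Then $g=f\circ\rho$, and the coordinate of $\rho$ at $*$ is some constant $c$.
Hence $f(c,\cdot)\preccurlyeq g$.
The finitely many maps $f(c,\cdot)$ thus form a complete set.

Finally, in case (iii) some point is above two distinct minimal points $a,a'$.
So the set of $x\in\VAL_1$ with $x_a=x_{a'}\in\{0,1\}$ is local.
For a solution $f$ of this set, $f(u)_a=f(u)_{a'}$ depends only on $u_a$ and also only on $u_{a'}$.
It is therefore constant, and all instances of $f$ have the same constant.
Both constants occur, so no solution is most general.
\end{proof}

For products, we obtain our main result.

\begin{proposition}\label{products}
\leavevmode
\begin{enumerate}
\item For $2\le d\le e$, the logic $\Lg_d\times\Lg_e$ is unitary, and for all $n\ge3$,
\[
\exp_{d-1}(n-1)\ \le\ \pi_{\cG_{d,e}}(n)\ \le\ \exp_{d-1}(2en).
\]
\item For $m\ge3$ and $d_1,\dots,d_m\ge2$, the logic $\Lg_{d_1}\times\dots\times\Lg_{d_m}$ is nullary.
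There is a nullary formula in one variable.
\end{enumerate}
\end{proposition}
\begin{proof}
Item (i) follows from Propositions~\ref{count} and~\ref{tower}.
For (ii), let $a_1,a_2,a_3$ be the first three unit vectors of the grid.
Put $b_j=a_j+a_{j+1}$, with indices modulo $3$.
These points form a crown with upper bound $a_1+a_2+a_3$.
Apply Propositions~\ref{names} and~\ref{nullary}.
\end{proof}

Propositions~\ref{count} and~\ref{tower} also give the unimodal version.

\begin{proposition}\label{unimodal}
Let $d\ge2$.
The tabular logics $\Lg(\cA_d)\supseteq\Alt_2+\square^{2d}\bot$ and $\Lg(\cT_d)\supseteq\K4$ are unitary.
For $\cF\in\{\cA_d,\cT_d\}$ and all $n\ge3$,
\[
\exp_{d-1}(n-1)\ \le\ \pi_{\cF}(n)\ \le\ \exp_{d-1}(2dn).
\]
\end{proposition}

\section{Definition of the most general solutions used in Section~\ref{main}}\label{upper}

We remove the points of the poset one at a time.
Removing a maximal point $p$ leaves a constraint that lives on $\partial p$ and need not be local.
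We make it local again by storing additional information at lower points.

\begin{lemma}\label{removal}
Let $P$ have at least two points, let $p$ be maximal, and let $X\subseteq A$ be nonempty and local.
Let $X^-$ be the set of restrictions of members of $X$ to $P\setminus\{p\}$.
Then $X^-$ is the intersection of a local set and a set living on $\partial p$.
If $X^-$ has a most general solution with domain $U^-$, then $X$ has one with domain $U^-\times A_p$.
\end{lemma}
\begin{proof}
Write $X=\bigcap_qX^q$.
Since $p$ is maximal, the sets $X^q$ with $q\ne p$ do not involve the coordinate $p$.
They define a local set $Z$ over $P\setminus\{p\}$.
The set $Y=\{x:(x,c)\in X^p\text{ for some }c\in A_p\}$ lives on $\partial p$, and $X^-=Y\cap Z$.

Let $f^-$ be a most general solution of $X^-$, and fix an ordering of $A_p$.
Put $f(u,c)=(f^-(u),c)$ if this tuple belongs to $X^p$.
Otherwise put $f(u,c)=(f^-(u),c')$, where $c'$ is the first letter for which the tuple belongs to $X^p$.
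Since $X^p$ lives on $\dn p$, the map $f$ is causal.
It is a solution of $X$.

Let $g$ be any solution of $X$.
Its coordinates other than $p$ do not depend on the input at $p$, so they form a solution $g^-$ of $X^-$.
Write $g^-=f^-\circ\rho^-$ with $\rho^-$ causal.
Put $\rho(v)=(\rho^-(v^-),g(v)_p)$, where $v^-$ is the restriction of $v$ to $P\setminus\{p\}$.
Then $\rho$ is causal, and $f\circ\rho=g$ because $g(v)\in X^p$.
\end{proof}

For the second step, let $D,E$ be downsets with $D\cap E=\dn s$.
Let $X=Y\cap Z\subseteq A$, where $Y$ lives on $D\cup E$.
Let $A'$ be the box obtained from $A$ by replacing $A_s$ with
\[
A_s\times\mathcal P\Bigl(\prod_{t\in D\setminus E}A_t\Bigr).
\]
Let $\pr\colon A'\to A$ be the projection, and let $K(x)$ be the second component of $x_s$.
For $y\in\prod_{t\in D\setminus E}A_t$, let $\pr(x)[y]$ be the result of overwriting the coordinates of $\pr(x)$ in $D\setminus E$ with $y$.
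Put
\begin{align*}
Y_D&=\{x\in A':\pr(x)|(D\setminus E)\in K(x)\},\\
Y_E&=\{x\in A':\pr(x)[y]\in Y\text{ for all }y\in K(x)\},\\
X'&=Y_D\cap Y_E\cap\pr^{-1}(Z).
\end{align*}
Then $Y_D$ lives on $D$ and $Y_E$ lives on $E$.
If $Z$ is local, so is $\pr^{-1}(Z)$.
We say that $X'$ is obtained by \emph{splitting along $(D,E)$}.

\begin{lemma}\label{split}
If $X$ is nonempty, so is $X'$.
If $f$ is a most general solution of $X'$, then $\pr\circ f$ is a most general solution of $X$.
\end{lemma}
\begin{proof}
Clearly $\pr(X')\subseteq X$.
Both assertions follow once we show that every solution $g\colon U\to X$ equals $\pr\circ g'$ for some solution $g'$ of $X'$.

Define $g'$ by $\pr(g'(u))=g(u)$ and
\[
K(g'(u))=\{g(u')|(D\setminus E):u'\in U,\ u'|\dn s=u|\dn s\}.
\]
This set depends only on $u|\dn s$, so $g'$ is causal.
We have $g'(u)\in\pr^{-1}(Z)$, and taking $u'=u$ shows that $g'(u)\in Y_D$.

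Let $y=g(u')|(D\setminus E)$, where $u'|\dn s=u|\dn s$.
Let $u''$ agree with $u'$ on $D$ and with $u$ elsewhere.
Since $D\cap E=\dn s$, it agrees with $u$ on $E$.
By causality, $g(u'')$ agrees with $g(u')$ on $D$ and with $g(u)$ on $E$.
So it agrees with $g(u)[y]$ on $D\cup E$.
As $g(u'')\in Y$, we get $g(u)[y]\in Y$.
Hence $g'(u)\in Y_E$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{exists}]
We use induction on $|P|$, for all boxes at once.
If $|P|=1$, then $X$ is itself a box, and its inclusion map is most general.

Otherwise, choose a maximal point $p$.
By Lemma~\ref{removal}, it suffices to find a most general solution of $X^-=Y\cap Z$.
Here $Z$ is local and $Y$ lives on $\bigcup_{q\in B}\dn q$, where $B$ is the nonempty set of maximal points of $\partial p$.

If $|B|\ge2$, Proposition~\ref{tree}, applied in $P$, gives $q\in B$ such that we can split along $(\dn q,\bigcup_{q'\in B\setminus\{q\}}\dn q')$.
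The result has the same form, with $B\setminus\{q\}$ in place of $B$.
After $|B|-1$ splittings, we reach a nonempty local set over $P\setminus\{p\}$.
This set has a most general solution by the induction hypothesis.
By Lemma~\ref{split}, so does $X^-$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{count}]
Let $\varphi$ be a unifiable $n$-formula.
We apply Lemmas~\ref{removal} and~\ref{split} to $\Mod(\varphi)$ in a specific order and keep track of the alphabets.
Remove the grid points $(i,j)$ in decreasing lexicographic order, then $r$ if it is present, and then $o$ if it is present.
The last remaining point is treated as in the base case above.
In the resulting most general solution, the input alphabet at $p$ is no larger than the alphabet that $p$ has when its turn comes.

On removing $(i,j)$ with $i,j\ge1$, split along $D=\dn(i,j-1)$ and $E=\dn(i-1,j)$.
In all three frames,
\[
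D\cup E=\partial(i,j),\quad D\cap E=\dn(i-1,j-1),\quad D\setminus E=\{(i,0),\dots,(i,j-1)\}.
\]
In $\cT_d$, on removing $(0,1)$, split along $(\dn r,\dn(0,0))$.
This enlarges the alphabet at $o$ to $2^{n+2^n}$ letters.
For every other point $p$ that is removed, $\partial p$ has a greatest element and no splitting is needed.

Call $\{(i,j):0\le j<e\}$ row $i$.
The alphabets in row $d-1$ are never enlarged.
An alphabet in row $i-1$ is enlarged at most once, during the removal of row $i$.
It then receives a set of tuples of at most $e-1$ letters from row $i$.
Hence the alphabets in row $i$ have at most $2^{k_i}$ letters, where
\[
k_{d-1}=n,\qquad k_{i-1}=n+2^{(e-1)k_i}.
\]
We have $n\le k_i\le2^{(e-1)k_i}$ and $4e\le2^{e+1}$.
Therefore
\[
2e\,k_{i-1}\le4e\cdot2^{(e-1)k_i}\le2^{(e+1)k_i}\cdot2^{(e-1)k_i}=2^{2e\,k_i}.
\]
It follows that $k_0\le\exp_{d-1}(2en)$.
Moreover, $k_0$ is the largest of the $k_i$, and $k_0\ge n+2^n$.
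So all input alphabets have at most $2^{k_0}$ letters.
Now apply Proposition~\ref{translate}(iv).
\end{proof}

\section{Definition of the formula used in Section~\ref{main}}\label{lower}

We now prove Proposition~\ref{tower}.
Put $h=d-1$ and $Q=\{0,\dots,h\}^2\subseteq P(\cF)$.
In each of the frames under consideration,
\begin{equation}\label{convex}
\text{no point of }\dn(h,h)\setminus Q\text{ is above a point of }Q.
\end{equation}
Put $N_h=2^{n-1}$ and $N_i=2^{N_{i+1}}$ for $1\le i<h$.
Thus $N_1=\exp_h(n-1)\ge4$.
For $i<h$, a number less than $N_i$ has $N_{i+1}$ binary digits.
We index them from $0$, starting with the least significant.

The idea is as follows.
One axis of $Q$ holds a number $\alpha_1<N_1$, and the other holds a number $\beta_1<N_1$.
The first axis reveals the digit of $\alpha_1$ at a position $\alpha_2$, the digit of $\alpha_2$ at a position $\alpha_3$, and so on.
The second axis does the same for $\beta_1$.
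Constraints near the diagonal force $\alpha_1\ne\beta_1$, although no point displays more than $n$ bits.
The axes meet at $(0,0)$, so the input there must determine which numbers each axis may use.

\medskip\noindent
\textbf{The formula.}
We read the $n$ bits of a valuation at the points of $Q$ as follows.
\begin{itemize}
\item At $(i,0)$ and $(0,i)$ with $1\le i<h$, the first bit is a \emph{digit} and the second is a \emph{flag}.
\item At $(h,0)$ and $(0,h)$, the first bit is a digit and the other $n-1$ bits form an \emph{address} less than $N_h$.
We say that the flag at $(h,0)$ is on iff its address is $0$.
We say that the flag at $(0,h)$ is on iff its address is $N_h-1$.
\item At $(i,j)$ with $i,j\ge1$, the first two bits give a \emph{label} $z_{i,j}\in\{0,1,*\}$.
The pairs $00$ and $01$ stand for $0$ and $1$, and the other pairs stand for $*$.
\end{itemize}
Let $X\subseteq\VAL_n$ be defined by the following conditions, for all $1\le i<h$ and all $c,c'\in\{0,1\}$.
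\begin{description}
\item[(H1)] If the address at $(h,0)$ minus the address at $(0,h)$ equals $c$, then $z_{h,h}=c$.
\item[(H2)] If the flag at $(0,i+1)$ is on, then $z_{i,i+1}=0$.
\item[(H3)] If $z_{i+1,i+1}=0$, $z_{i,i+1}=c$ and $2c+\mathrm{digit}(i+1,0)-\mathrm{digit}(0,i+1)=c'$, then $z_{i+1,i}=c'$.
\item[(H4)] If $z_{i+1,i+1}=1$, then $z_{i,i+1}=z_{i+1,i}$.
\item[(H5)] If the flag at $(i+1,0)$ is on, then $z_{i,i}=z_{i+1,i}$.
\item[(H6)] $z_{1,1}\ne0$.
\end{description}
These conditions can be written as a Boolean formula $\chi$ with $O(h+n^2)$ occurrences of atoms of the form ``$x_l$ is true at $(i,j)$''.
Replace each such atom by $\lozenge^*(\nu_{(i,j)}\wedge x_l)$, as in Lemma~\ref{define}, and put
\[
\varphi=\nu_{(h,h)}\to\chi .
\]
Then $\Mod(\varphi)=X$.
In $\cG_{d,e}$, we use $\lozenge_1^{h-i}\lozenge_2^{h-j}x_l$ for the atom instead.
This gives the length bounds in Proposition~\ref{tower}.

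\medskip\noindent
\textbf{The unifier.}
Let $\alpha=(\alpha_1,\dots,\alpha_h)$ and $\beta=(\beta_1,\dots,\beta_h)$ be tuples of integers with $0\le\alpha_i,\beta_i<N_i$.
For $1\le i<h$ and $0\le t\le N_{i+1}$, put
\[
\Delta_i(t)=\lfloor\alpha_i/2^t\rfloor-\lfloor\beta_i/2^t\rfloor .
\]
Write $\mathrm{bit}_t(y)$ for digit number $t$ of $y$.
Then
\begin{equation}\label{ends}
\Delta_i(N_{i+1})=0,\qquad\Delta_i(0)=\alpha_i-\beta_i,
\end{equation}
and, for $t<N_{i+1}$,
\begin{equation}\label{step}
\Delta_i(t)=2\Delta_i(t+1)+\mathrm{bit}_t(\alpha_i)-\mathrm{bit}_t(\beta_i).
\end{equation}
For an integer $y$, let $[y]=y$ if $y\in\{0,1\}$, and let $[y]=*$ otherwise.
Define a valuation $G(\alpha,\beta)$ as follows.
\begin{itemize}
\item The addresses at $(h,0)$ and $(0,h)$ are $\alpha_h$ and $\beta_h$.
\item For $2\le i\le h$, the digit at $(i,0)$ is $\mathrm{bit}_{\alpha_i}(\alpha_{i-1})$, and the flag there is on iff $\alpha_i=0$.
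\item For $2\le i\le h$, the digit at $(0,i)$ is $\mathrm{bit}_{\beta_i}(\beta_{i-1})$, and the flag there is on iff $\beta_i=N_i-1$.
\item For $1\le i\le h$, $z_{i,i}=[\alpha_i-\beta_i]$.
\item For $1\le i<h$, $z_{i+1,i}=[\Delta_i(\alpha_{i+1})]$ and $z_{i,i+1}=[\Delta_i(\beta_{i+1}+1)]$.
\end{itemize}
The label $*$ is written as $11$.
All unspecified bits are $0$, including those outside $Q$.
The value of $G(\alpha,\beta)$ at $(i,j)\in Q$ depends only on $\alpha_1,\dots,\alpha_i$ and $\beta_1,\dots,\beta_j$.

\begin{lemma}\label{honest}
If $\alpha_1\ne\beta_1$, then $G(\alpha,\beta)\in X$.
\end{lemma}
\begin{proof}
Conditions (H1) and (H6) are immediate.
Conditions (H2) and (H5) follow from~\eqref{ends}.
If $z_{i+1,i+1}=0$, then $\alpha_{i+1}=\beta_{i+1}$, and (H3) follows from~\eqref{step} with $t=\alpha_{i+1}$.
If $z_{i+1,i+1}=1$, then $\alpha_{i+1}=\beta_{i+1}+1$, which gives (H4).
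\end{proof}

The next lemma shows that no choice of labels can hide the equality $\alpha_1=\beta_1$.

\begin{lemma}\label{sound}
Let $0\le s<N_1$.
There is no family of valuations $x(\alpha,\beta)\in X$, indexed by all pairs $(\alpha,\beta)$ with $\alpha_1=\beta_1=s$, such that
\begin{enumerate}
\item $x(\alpha,\beta)$ agrees with $G(\alpha,\beta)$ at $(i,0)$ and $(0,i)$ for $1\le i\le h$,
\item for $1\le i,j\le h$, its label $z_{i,j}$ depends only on $\alpha_1,\dots,\alpha_i$ and $\beta_1,\dots,\beta_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose there is such a family.
We prove, by downward induction on $i$, that
\begin{equation}\label{claim}
\text{if }\alpha_i-\beta_i\in\{0,1\},\text{ then }z_{i,i}=\alpha_i-\beta_i\text{ in }x(\alpha,\beta).
\end{equation}
For $i=1$, this contradicts (H6).

The case $i=h$ follows from (H1).
Let $i<h$, and fix $\alpha_1,\dots,\alpha_i$ and $\beta_1,\dots,\beta_i$ with $\alpha_i-\beta_i\in\{0,1\}$.
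Since $\beta_i\le\alpha_i\le\beta_i+1$, every $\Delta_i(t)$ belongs to $\{0,1\}$.
By (ii), $z_{i,i}$ is now fixed.
Also $z_{i+1,i}$ is a function $\lambda(\alpha_{i+1})$ of $\alpha_{i+1}$ alone, and $z_{i,i+1}$ is a function $\mu(\beta_{i+1})$ of $\beta_{i+1}$ alone.
We make three observations.
\begin{itemize}
\item Taking $\beta_{i+1}=N_{i+1}-1$, condition (H2) gives $\mu(N_{i+1}-1)=0=\Delta_i(N_{i+1})$.
\item Suppose $\mu(t)=\Delta_i(t+1)$.
Take $\alpha_{i+1}=\beta_{i+1}=t$.
By the induction hypothesis, $z_{i+1,i+1}=0$.
So (H3) and~\eqref{step} give $\lambda(t)=\Delta_i(t)$.
\item Suppose $t\ge1$ and $\lambda(t)=\Delta_i(t)$.
Take $\alpha_{i+1}=t$ and $\beta_{i+1}=t-1$.
By the induction hypothesis, $z_{i+1,i+1}=1$.
So (H4) gives $\mu(t-1)=\Delta_i(t)$.
\end{itemize}
Descending from $t=N_{i+1}-1$ to $t=0$, we obtain $\lambda(0)=\Delta_i(0)=\alpha_i-\beta_i$.
Taking $\alpha_{i+1}=0$, condition (H5) gives~\eqref{claim}.
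\end{proof}

Let $U$ be the following box.
Its alphabet at $(0,0)$ is the set of nonempty proper subsets of $\{0,\dots,N_1-1\}$.
Its alphabet at $(i,0)$ and at $(0,i)$ is $\{0,\dots,N_i-1\}$, for $1\le i\le h$.
All its other alphabets are singletons.
Write its elements as $(S,\alpha,\beta)$, with $\alpha_i$ at $(i,0)$ and $\beta_i$ at $(0,i)$.

Let $\alpha^S$ be $\alpha$, except that $\alpha_1$ is replaced by the least member of $S$ when $\alpha_1\notin S$.
Let $\beta^S$ be $\beta$, except that $\beta_1$ is replaced by the least non-member of $S$ when $\beta_1\in S$.
Put
\[
g(S,\alpha,\beta)=G(\alpha^S,\beta^S).
\]
This map is causal.
By Lemma~\ref{honest}, it is a solution of $X$.

\begin{lemma}\label{paste}
If $f\colon V\to\VAL_n$ is a solution of $X$ and $f\preccurlyeq g$, then $|V_{(0,0)}|\ge2^{N_1}-2$.
\end{lemma}
\begin{proof}
Write $g=f\circ\rho$ with $\rho$ causal.
The coordinate of $\rho(S,\alpha,\beta)$ at $(i,j)\in Q$ depends only on $S$, $\alpha_1,\dots,\alpha_i$ and $\beta_1,\dots,\beta_j$.
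By~\eqref{convex}, its coordinates in $\dn(h,h)\setminus Q$ are constant.
In particular, its coordinate at $(0,0)$ is a function of $S$.
It suffices to show that this function is injective.

Suppose it takes the same value at two distinct sets $S,S'$.
Exchanging them if necessary, choose $s\in S\setminus S'$.
For all $\alpha,\beta$ with $\alpha_1=\beta_1=s$, define $v(\alpha,\beta)\in V$ as follows:
\begin{itemize}
\item at $(0,j)$ with $1\le j\le h$, use the coordinate of $\rho(S',\alpha,\beta)$;
\item at $(i,j)$ with $1\le i,j\le h$, use a fixed letter of $V_{(i,j)}$;
\item at all other points, use the coordinate of $\rho(S,\alpha,\beta)$.
\end{itemize}
Then $v(\alpha,\beta)$ agrees with $\rho(S,\alpha,\beta)$ on $\dn(h,0)$.
It also agrees with $\rho(S',\alpha,\beta)$ on $\dn(0,h)$, because $\rho(S,\alpha,\beta)$ and $\rho(S',\alpha,\beta)$ coincide at $(0,0)$ and on $\dn(h,h)\setminus Q$.

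Put $x(\alpha,\beta)=f(v(\alpha,\beta))\in X$.
At $(i,0)$, this valuation agrees with $g(S,\alpha,\beta)$.
Since $s\in S$, we have $\alpha^S=\alpha$, so it agrees there with $G(\alpha,\beta)$.
At $(0,i)$, it agrees with $g(S',\alpha,\beta)$.
Since $s\notin S'$, we have $\beta^{S'}=\beta$, so it agrees there with $G(\alpha,\beta)$ as well.
Finally, for $(i,j)\in Q$, the restriction $v(\alpha,\beta)|\dn(i,j)$ depends only on $\alpha_1,\dots,\alpha_i$ and $\beta_1,\dots,\beta_j$.
The same then holds for the coordinate of $x(\alpha,\beta)$ at $(i,j)$.
This contradicts Lemma~\ref{sound}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{tower}]
By Proposition~\ref{translate}(iv), $\varphi$ has a unifier $(k',\tau)$ with $\tau^*\preccurlyeq g$.
Let $(k,\sigma)$ be a unifier of $\varphi$ with $(k,\sigma)\preccurlyeq(k',\tau)$.
Then $\sigma^*\preccurlyeq g$.
The alphabet of $\VAL_k$ at $(0,0)$ has $2^k$ letters, so Lemma~\ref{paste} gives
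\[
2^k\ge2^{N_1}-2>2^{N_1-1}.
\]
Hence $k\ge N_1=\exp_{d-1}(n-1)$.
\end{proof}

\section{Conclusion}

The unitarity theorem of~\cite{BGRT} extends to products of two of the logics $\Alt_1+\square^d\bot$ with $d\ge2$, and fails for products of three or more.
Its bound on the number of variables already fails for two factors.
There, for fixed depths, the correct bound is a tower of exponentials whose height is one less than the smaller depth.
In particular, when $d$ varies, there are three-variable formulas of length polynomial in $d$ all of whose most general unifiers in $\Lg_d\times\Lg_d$ have at least $\exp_{d-1}(2)$ variables.

The associated decision problems are much easier.
In a named frame, every valuation comes from a variable-free substitution.
So $\varphi$ is unifiable iff $\Mod(\varphi)\ne\emptyset$, and a rule $\varphi/\psi$ is admissible iff $\Mod(\varphi)\subseteq\Mod(\psi)$, with both sets taken over the same variables.
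For a fixed named frame, these problems are in $\mathbf{NP}$ and $\mathbf{coNP}$ respectively.
Deciding admissibility by writing down a most general unifier can therefore take time exceeding any prescribed tower of exponentials, in a unitary tabular logic whose admissibility problem is in $\mathbf{coNP}$.

We leave the following questions open.
\begin{description}
\item[1.] What is the exact argument of the tower for $\Lg_d\times\Lg_e$? Our bounds place it between $n-1$ and $2en$.
\item[2.] For a named frame with a unitary logic, which parameter of its order determines the growth of $\pi_{\cF}(n)$?
\item[3.] Do towers of every height occur in unitary tabular extensions of $\mathbf{S4}$, or in unitary tabular intermediate logics? Variable-free formulas do not distinguish points in their frames, so our construction does not apply directly.
\end{description}

\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{tree}]
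Any two points $q,q'\le p$ have a common lower bound.
If they had two distinct maximal common lower bounds $a_1,a_2$, then $(a_1,a_2;q,q')$ would be a capped crown.
So they have a greatest lower bound $q\wedge q'$.

Give each edge $\{q,q'\}$ of the complete graph on $B$ the weight $|\dn(q\wedge q')|$.
Let $T$ be a spanning tree of maximum weight.
We claim that, for every point $a$, if both ends of a path in $T$ are above $a$, then so are all its vertices.

Suppose not.
Passing to a subpath, we find a path $q_0,\dots,q_k$ in $T$, with $k\ge2$, whose ends are above $a$ and whose inner vertices are not.
Put $c=q_0\wedge q_k$.
Since $c\ge a$, no inner vertex is above $c$.
Call two distinct vertices of this path \emph{linked} if their greatest lower bound is not below $c$.
Thus $q_0$ and $q_k$ are not linked.

Consecutive vertices are linked.
Indeed, $q_i\wedge q_{i+1}\ne c$, because at least one of $q_i,q_{i+1}$ is inner.
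If $q_i\wedge q_{i+1}<c$, then replacing the edge $\{q_i,q_{i+1}\}$ by $\{q_0,q_k\}$ would give a heavier spanning tree.

Choose a shortest sequence $b_1=q_0,b_2,\dots,b_\ell=q_k$ of vertices of the path in which consecutive terms are linked.
Then $\ell\ge3$, and non-consecutive terms are not linked.
Put $a_1=c$ and $a_i=b_{i-1}\wedge b_i$ for $2\le i\le\ell$.
We have $a_1\le b_j$ iff $j\in\{1,\ell\}$.
For $i\ge2$, suppose $a_i\le b_j$ with $j\notin\{i-1,i\}$.
Since $a_i\not\le c$, the vertex $b_j$ is linked to both $b_{i-1}$ and $b_i$.
This is impossible, since one of these two terms is not consecutive to $b_j$.
So $(a_1,\dots,a_\ell;b_1,\dots,b_\ell)$ is a crown with upper bound $p$.
This contradiction proves the claim.

Let $q$ be a leaf of $T$, and let $q^+$ be its neighbour.
For every $q'\in B\setminus\{q\}$, the path from $q$ to $q'$ passes through $q^+$.
By the claim, $q\wedge q'\le q^+$.
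Hence
\[
\dn q\cap\bigcup_{q'\in B\setminus\{q\}}\dn q'=\dn(q\wedge q^+).\qedhere
\]
\end{proof}

\end{document}
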